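# The Consensus Rounds That C-DIEGO Needs: Lower and Upper Bounds on Every Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—C-DIEGO estimates the top eigenvector of a covariance matrix from data streaming into $N$ networked nodes. The nodes share a random starting vector and then average their Oja corrections, using a number of consensus rounds that grows like $\log(Nt)$ at iteration $t$. This paper determines how many rounds this scheme needs for bounded i.i.d. data and a nonnegative symmetric weight matrix $\mathbf W$. Let $R(T)=N\max_i[\mathbf W^{2T}]_{ii}$. With $T_c$ rounds per iteration, one fixed planar distribution forces squared error $\Omega(R(T_c)/(Nt))$ at some node with constant probability, at every $t$ and for all deterministic step sizes. Conversely, after a node-dependent rescaling is dropped and the step-size offset is enlarged, the squared error at all nodes has leading term $\mathcal O(R(\lfloor T_c/2\rfloor)^2/(Nt))$. Hence the $\log t$ factor can be removed on every network. An example shows that the $\log N$ factor cannot, and that the published guarantee fails under its stated definition of mixing time. We also find the limit law of the error for each fixed $T_c$. For spiked covariances, it shows that a single round is asymptotically sufficient when the relative eigengap is below the reciprocal of the network's cover time.**

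***Index Terms*—Consensus, lower bounds, mixing time, Oja's method, streaming principal component analysis**

## I. Introduction

A network of $N$ nodes that each receive one sample per iteration has seen $Nt$ samples after $t$ iterations. In streaming Principal Component Analysis (PCA), one would therefore like every node to know the top eigenvector of the covariance matrix to accuracy $\mathcal O(1/\sqrt{Nt})$. Oja's method [1] attains $\mathcal O(1/\sqrt t)$ on one machine [2], and stochastic PCA methods gain the factor $\sqrt N$ when the nodes can average exactly [3], [4].

Zulqarnain, Gang, and Bajwa [5] proposed C-DIEGO for networks where only neighbors communicate. It replaces the exact average of the Oja corrections by $\mathcal O(T_{mix}\log(Nt))$ rounds of consensus, where $T_{mix}$ is a mixing time of the weight matrix. These rounds must fit between two sample arrivals. Since their number grows without bound, the network eventually falls behind any stream of fixed rate.

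In this paper, we ask how far this number can be reduced. The question is specific to the design of C-DIEGO, whose nodes never exchange their estimates. We show that the answer is an $L^2$ mixing time of the network, which does not depend on $t$.

### A. Relation to Prior Work

Consensus-based power methods [6], including the recent accelerated method of [7], treat the consensus error as a perturbation to be driven below the target accuracy. This costs a logarithm of the accuracy, and [5] follows the same route. The tightness examples in [7] use adversarial perturbations, so they give no lower bound for consensus on independent samples. DeEPCA [8] avoids the logarithm by tracking, but it works with a fixed batch of data. We know of no earlier lower bound on the rounds used by C-DIEGO, and of no order-optimal guarantee for it with a fixed number of rounds.

Methods that gossip their *iterates* behave differently. With doubly stochastic weights, one round per iteration already gives the centralized asymptotic covariance [9]. Our lower bound separates C-DIEGO from these methods, and it is not a bound on all distributed algorithms. Quantities related to ours appear in that literature: the effective number of neighbors in [10], return probabilities in [11], and hitting times for noisy consensus in [12].

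The lower bound uses Harris's inequality [13]. The upper bound uses the tangent of the error angle, as is usual for noisy power methods [14], together with the smoothness of $\ell_p$ norms [15] and the classical linearization of stochastic approximation [16]. The link between Gaussian free fields and cover times is due to Ding, Lee, and Peres [17].

### B. Our Contributions

Our first contribution is Theorem 1, a lower bound for every network, node, and finite time. It allows any nonnegative weights, any deterministic step sizes and round schedule, and any deterministic averaging of a node's iterates. The proof rests on a distribution for which the whole nonlinear recursion is monotone in the samples.

The second is Theorem 2, a finite-sample guarantee from a random start with a fixed number of rounds. It omits the rescaling step of [5] and uses a larger step-size offset, which still depends on neither the dimension nor the topology. Together the two theorems characterize the number of rounds that order-optimality requires (Corollary 1).

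The third is the limit law of the error for the same algorithm (Theorem 3). For spiked covariances, it shows that small eigengaps reduce the number of rounds needed to match exact averaging (Corollary 2).

Finally, we give a network that needs $\Theta(N\log N)$ rounds although it has $T_{mix}=1$ under the definition in [5].

### C. Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the operator norm, and $\mathbf e_i$ for a standard basis vector. The sine of the angle between two lines is $\sin(\cdot,\cdot)$. For a stack $\mathbf y=(\mathbf y_1,\dots,\mathbf y_N)$ of vectors, $|\mathbf y|_p=(\sum_i\|\mathbf y_i\|^p)^{1/p}$ and $|\mathbf y|_\infty=\max_i\|\mathbf y_i\|$. An $N\times N$ matrix acts on stacks by $(\mathbf P\mathbf y)_i=\sum_jP_{ij}\mathbf y_j$. The symbol $\mathbb E_t$ denotes expectation given the history through iteration $t$. Constants $C$ may change between lines and depend only on the step-size parameter $\eta$.

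Sec. II sets up the problem, Sec. III contains the main results, Sec. IV gives two examples, and Sec. V concludes. The lemmas are proved in Appendices A–D.

## II. Problem Formulation

At iteration $t$, node $i$ receives $\mathbf x_{i,t}\in\mathbb R^d$. The samples are i.i.d. with mean zero and covariance $\mathbf\Sigma$. The eigenvalues of $\mathbf\Sigma$ are $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\mathbf q_1,\dots,\mathbf q_d$ and eigengap $\Lambda=\lambda_1-\lambda_2$. As in [2], [5], we assume for some $r,v>0$:

- **A1:** $\|\mathbf x\|^2\le r$ almost surely.
- **A2:** $\|\mathbb E(\mathbf x\mathbf x^T-\mathbf\Sigma)^2\|_2\le v$.

The weight matrix $\mathbf W$ on $N\ge2$ nodes is nonnegative, symmetric, stochastic, irreducible, and aperiodic. All nodes start from one vector $\mathbf v_0$, uniform on the unit sphere and independent of the data, and compute

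$$
\boldsymbol\zeta_{i,t}=\sum_j[\mathbf P_t]_{ij}\,\mathbf x_{j,t}\mathbf x_{j,t}^T\mathbf v_{j,t-1},\qquad
\mathbf v_{i,t}=\frac{\mathbf v_{i,t-1}+\alpha_{i,t}\boldsymbol\zeta_{i,t}}{\|\mathbf v_{i,t-1}+\alpha_{i,t}\boldsymbol\zeta_{i,t}\|}.\tag{1}
$$

Using $T_t\ge1$ rounds at iteration $t$ means $\mathbf P_t=\mathbf W^{T_t}$. The schedule $T_t$ and the step sizes $\alpha_{i,t}\ge0$ are deterministic. Algorithm 1 of [5] is the case $\alpha_{i,t}=\alpha_t/[\mathbf P_t]_{i1}$, where the denominator is the rescaling in its Step 5.

The network enters our bounds through

$$
R(T)=N\max_i\|\mathbf e_i^T\mathbf W^T\|^2=N\max_i[\mathbf W^{2T}]_{ii},\qquad T_\star(K)=\min\{T\ge1:R(T)\le K\}.\tag{2}
$$

Since $\mathbf W$ is symmetric, a superscript on $\mathbf W$ always denotes a power. Each row norm in (2) is nonincreasing in $T$, and $R$ falls from $N$ to $1$. The quantity $R(T)-1$ is the largest $\chi^2$ distance from stationarity after $T$ steps of the chain, so $T_\star(2)$ is its $L^2$ mixing time.

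## III. Main Results: The Round Complexity of C-DIEGO

### A. Lower Bound

Let $\mathcal P_0$ be the law of $\pm(\sqrt3/2,\ \xi/2)^T$, where $\xi$ and the outer sign are independent uniform signs. It has $\mathbf\Sigma=\mathrm{diag}(3/4,1/4)$, $\Lambda=1/2$, $r=1$, and $v=3/16$.

**Theorem 1.** *Run (1) on $\mathcal P_0$ with any deterministic nonnegative row-stochastic matrices $\mathbf P_s$ and any deterministic step sizes $\alpha_{j,s}\ge0$. Fix a node $i$, a time $t$, and a deterministic convex combination $\widetilde{\mathbf v}=\sum_{k=0}^t\pi_k\mathbf v_{i,k}$. Then*

$$
\mathbb P\left(\sin(\mathbf q_1,\widetilde{\mathbf v})\ge\frac{3}{64\sqrt{1+N_{i,t}}}\right)\ge\frac1{64},\qquad\text{where } N_{i,t}=\sum_{s=1}^t\frac1{\|\mathbf e_i^T\mathbf P_s\|^2}.\tag{3}
$$

Thus iteration $s$ is worth at most about $\|\mathbf e_i^T\mathbf P_s\|^{-2}$ samples to node $i$, and communication in later iterations does not recover the rest. The proof relies on the following lemma, in which $\xi_{j,s}$ is the sign $\xi$ of the sample $\mathbf x_{j,s}$.

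**Lemma 1.** *In the setting of Theorem 1, fix $\vartheta\in[-\pi/12,\pi/12]$ and let $\mathbf v_0$ have polar angle $\vartheta+\xi_0\pi/12$, with $\xi_0\in\{\pm1\}$. Then all iterates have polar angles in $[-\pi/6,\pi/6]$. Let $f$ be the second coordinate of $\widetilde{\mathbf v}$. There are constants $m_0,\dots,m_t\ge0$ with sum one such that $f-L$ is nondecreasing in every sign, where*

$$
L=\frac3{32}\Big(m_0\xi_0+\sum_{s=1}^tm_s\sum_j[\mathbf P_s]_{ij}\,\xi_{j,s}\Big).
$$

This lemma is proved in Appendix A.

*Proof of Theorem 1.* Negating $\mathbf v_0$ negates all iterates. With probability $1/3$, one of $\pm\mathbf v_0$ has polar angle in $[-\pi/6,\pi/6]$. Given this event, the angle has the form in Lemma 1 with $\vartheta$ and $\xi_0$ independent and uniform. Condition also on $\vartheta$. By Cauchy–Schwarz,

$$
\sigma_L^2:=\mathbb EL^2=\Big(\frac3{32}\Big)^2\Big(m_0^2+\sum_{s=1}^tm_s^2\|\mathbf e_i^T\mathbf P_s\|^2\Big)\ge\frac{(3/32)^2}{1+N_{i,t}}.
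$$

Since $L$ is symmetric and $\mathbb EL^4\le3\sigma_L^4$, the Paley–Zygmund inequality gives $\mathbb P(L\ge\sigma_L/2)=\mathbb P(L\le-\sigma_L/2)\ge3/32$.

Harris's inequality [13] states that two increasing events, or two decreasing events, of independent variables are nonnegatively correlated. If $\mathbb P(f-L\ge0)\ge1/2$, it gives

$$
\mathbb P(f\ge\sigma_L/2)\ge\mathbb P(f-L\ge0,\ L\ge\sigma_L/2)\ge3/64.
$$

Otherwise $\mathbb P(f-L\le0)\ge1/2$, and in the same way $\mathbb P(f\le-\sigma_L/2)\ge3/64$. Finally, $\sin(\mathbf q_1,\widetilde{\mathbf v})\ge|f|$ because $0<\|\widetilde{\mathbf v}\|\le1$. Multiplying by $1/3$ proves (3). ■

### B. Convergence Analysis with a Fixed Number of Rounds

We now omit the rescaling of [5] and use a common step size. Put $\kappa=r/\Lambda\ge1$ and $p=2+\ln N$.

**Theorem 2.** *For each $\eta>1/2$ there are constants $C_0$ and $C$ with the following property. Assume **A1** and **A2**, let $\rho\in(0,1)$ and $T_c\ge1$, and run (1) with*

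$$
\mathbf P_t=\mathbf P=\mathbf W^{T_c},\qquad\alpha_{i,t}=\alpha_t=\frac{\eta}{\Lambda(\beta+t)},\qquad\beta\ge C_0\kappa^6p^3\rho^{-10}.\tag{4}
$$

*Then for each $t\ge1$, with probability at least $1-\rho$,*

$$
\max_i\sin(\mathbf q_1,\mathbf v_{i,t})\le\frac C\rho\left(R(\lfloor T_c/2\rfloor)\sqrt{\frac{v}{\Lambda^2Nt}}+\beta\sqrt d\Big(\frac\beta t\Big)^{\eta}\right).\tag{5}
$$

The leading term has no logarithmic factor, although (5) covers all nodes at once. The offset $\beta$ is larger than in [5], and we have not optimized it. It affects only the second term.

We introduce some notation for the proof. Scale the data so that $r=1$, and hence $\kappa=1/\Lambda$. By the sign symmetry, assume $a_0=\mathbf q_1^T\mathbf v_0>0$. Let $n_t=\beta+t$, $\mathbf Q=[\mathbf q_2,\dots,\mathbf q_d]$, and $\mathbf\Sigma_\perp=\mathbf Q^T\mathbf\Sigma\mathbf Q$. Define

$$
a_{i,t}=\mathbf q_1^T\mathbf v_{i,t},\quad\mathbf u_{i,t}=\mathbf Q^T\mathbf v_{i,t},\quad\mathbf y_{i,t}=\mathbf u_{i,t}/a_{i,t},\quad\mathbf z_{i,t}=\mathbf Q^T\mathbf x_{i,t}\mathbf x_{i,t}^T\mathbf q_1.
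$$

The left side of (5) equals $|\mathbf u_t|_\infty$. The vectors $\mathbf z_{i,t}$ are centered, and their covariance $\mathbf\Gamma$ has trace at most $v$ by **A2**. Let $\sigma^2=\mathbb E|\mathbf P\mathbf z_t|_\infty^2\le1$.

For a sufficiently small constant $c_0>0$, set $\gamma=c_0\rho^4/(\kappa^2p)$ and $M=124/(\rho\gamma^2)$. Then choose $C_0$ so that $pM\eta^2\kappa^2\le c_0\rho\beta$. This gives

$$
pM\sum_{t\ge1}\alpha_t^2\le c_0\rho,\qquad pM\alpha_t^2\le\frac{c_0}{n_t},\qquad\beta\ge\max\{\kappa M/\rho,\ p^2\kappa^4\}.\tag{6}
$$

Three lemmas describe the run, and none requires $\mathbf P$ to mix well. The first shows that all nodes move toward the same sign of $\mathbf q_1$.

**Lemma 2.** *There is a time $t_0$, determined by $\mathbf v_0$, such that with probability at least $1-\rho/4$,*

$$
n_{t_0}^\eta\le C\beta^\eta\sqrt d/\rho\qquad\text{and}\qquad\min_ia_{i,t_0}\ge\gamma/2.\tag{7}
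$$

In the next two lemmas we condition on any history through $t_0$ that satisfies (7). Let $\Psi_t=|\mathbf y_t|_p^2$ and $\tau=\inf\{t\ge t_0:\Psi_t>M\}$.

**Lemma 3.** *We have $a_{i,t}>0$ for $t_0\le t\le\tau$, and $\mathbb P(\tau<\infty)\le\rho/4$. For $t\ge t_0$,*

$$
\psi_t:=\mathbb E[\Psi_t1_{\tau>t}]\le CM(n_{t_0}/n_t)^{2\eta}+Cp\kappa^2\sigma^2/n_t.\tag{8}
$$

The last lemma compares the error with a sum of independent terms, which removes the factor $p$ in (8). Define

$$
\boldsymbol\ell_t=\sum_{s=t_0+1}^t\alpha_s\mathbf\Phi_{s,t}\mathbf P\mathbf z_s,\qquad\mathbf\Phi_{s,t}=\prod_{k=s+1}^t\big((1-\alpha_k\lambda_1)\mathbf I+\alpha_k\mathbf P\otimes\mathbf\Sigma_\perp\big).
$$

A doubly stochastic matrix is a contraction in each stack norm. In each such norm, the $k$th factor therefore has norm at most $1-\eta/n_k$, and $\mathbf\Phi_{s,t}$ has norm at most $C(n_s/n_t)^\eta$.

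**Lemma 4.** *For $t\ge t_0$,*

$$
\mathbb E\big[|\mathbf u_t-\boldsymbol\ell_t|_\infty1_{\tau=\infty}\big]\le C\kappa M(n_{t_0}/n_t)^\eta+C\kappa\sigma/\sqrt{n_t}.
$$

*Moreover, the left side is $o(t^{-1/2})$ as $t\to\infty$.*

These lemmas are proved in Appendices B–D.

*Proof of Theorem 2.* Let $k=\lfloor T_c/2\rfloor$, so that $\mathbf P=\mathbf W^k\mathbf W^{T_c-k}$. Cauchy–Schwarz and independence across nodes give, for any stack $\mathbf y$,

$$
|\mathbf W^k\mathbf y|_\infty^2\le\frac{R(k)}N|\mathbf y|_2^2,\qquad\mathbb E|\mathbf W^{T_c-k}\mathbf z_s|_2^2=\mathrm{tr}\,\mathbf\Gamma\sum_i\|\mathbf e_i^T\mathbf W^{T_c-k}\|^2\le vR(k).
$$

Hence $\sigma^2\le vR(k)^2/N$. The matrix $\mathbf W^k$ commutes with $\mathbf\Phi_{s,t}$, and the terms of $\boldsymbol\ell_t$ are independent and centered. Therefore

$$
\mathbb E|\boldsymbol\ell_t|_\infty^2\le\frac{CvR(k)^2}{N}\sum_{s\le t}\alpha_s^2\Big(\frac{n_s}{n_t}\Big)^{2\eta}\le\frac{C\kappa^2vR(k)^2}{Nn_t}.
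$$

Suppose (7) holds. If $t\le t_0$, the right side of (5) is at least one for large $C$. If $t>t_0$, then (6) and (7) give $\kappa Mn_{t_0}^\eta\le C\sqrt d\,\beta^{\eta+1}$. By Lemma 4, $\mathbb E[|\mathbf u_t|_\infty1_{\tau=\infty}]$ is thus at most $C$ times the bracket in (5). Apply Markov's inequality at level $\rho/2$, and add the failure probabilities from Lemmas 2 and 3. ■

### C. The Number of Rounds

Call a choice of schedule and step sizes *$K$-optimal* on a distribution if, for each sufficiently large $t$, the bound $\max_i\sin^2(\mathbf q_1,\mathbf v_{i,t})\le Kv/(\Lambda^2Nt)$ holds with probability at least $0.99$.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $\mathbf W$ and every $K>1$:*

*(a) The choice (4) with $T_c=2T_\star(K)$, $\eta=1$, and $\rho=0.01$ is $CK^2$-optimal on every distribution satisfying **A1** and **A2**.*

*(b) If a choice is $K$-optimal on $\mathcal P_0$, then for all large $t$, at least $t/(700K)$ of its first $t$ iterations use $T_\star(700K)$ or more rounds.*

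*Proof.* Part (a) follows from (5). For (b), let $k=T_\star(700K)$. The case $k=1$ is trivial. Otherwise choose $i$ with $N\|\mathbf e_i^T\mathbf W^{k-1}\|^2>700K$. Since $1/64>0.01$ and $v/\Lambda^2=3/4$, Theorem 1 forces $1+N_{i,t}\ge Nt/(342K)$ for large $t$. An iteration with fewer than $k$ rounds adds at most $N/(700K)$ to $N_{i,t}$, and any other iteration adds at most $N$. The claim follows because $1/342>2/700$. ■

In particular, on a sequence of networks, some fixed $T_c=\mathcal O(T_N)$ gives order-optimal error on all distributions if and only if $R(cT_N)$ stays bounded for some integer constant $c$.

### D. Dependence on the Eigengap

The distribution $\mathcal P_0$ has a large relative eigengap. The limit law of the error shows how other distributions behave.

**Theorem 3.** *In the setting of Theorem 2, there is an event of probability at least $1-\rho$ conditionally on which $\sqrt t\,\mathbf u_t$ converges in law to a centered Gaussian stack $\mathbf g$. For $2\le k,l\le d$, the cross-covariance of its $N$-vectors of $\mathbf q_k$- and $\mathbf q_l$-coordinates is*

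$$
\frac{\eta^2\Gamma_{kl}}{\Lambda^2}\,\mathbf P^2\Big[\frac\eta\Lambda\big(2\lambda_1\mathbf I-(\lambda_k+\lambda_l)\mathbf P\big)-\mathbf I\Big]^{-1},\tag{9}
$$

*where $\mathbf\Gamma$ is indexed by $2,\dots,d$.*

*Proof.* Take the event that (7) holds and $\tau=\infty$, and first fix a history satisfying (7). The terms of $\sqrt t\,\boldsymbol\ell_t$ are independent, centered, and uniformly $\mathcal O(t^{-1/2}+t^{1/2-\eta})$. Components along orthogonal eigenvectors of $\mathbf P$ are uncorrelated. Along a unit eigenvector with eigenvalue $\mu$, the covariance $V_t$ of coordinates $k$ and $l$ of $\boldsymbol\ell_t$ obeys

$$
V_t=(1-\alpha_th_k)(1-\alpha_th_l)V_{t-1}+\alpha_t^2\mu^2\Gamma_{kl},\qquad h_k=\lambda_1-\mu\lambda_k\ge\Lambda.
$$

With $b=\eta(h_k+h_l)/\Lambda>1$, unrolling gives $tV_t\to\eta^2\mu^2\Gamma_{kl}/(\Lambda^2(b-1))$. By Lindeberg's theorem, $\sqrt t\,\boldsymbol\ell_t$ converges in law to $\mathbf g$.

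For fixed $s$, the event $\{\tau>s\}$ is independent of all but finitely many terms, whose contribution tends to zero. The limit is therefore unchanged by conditioning on $\{\tau>s\}$. These events decrease to $\{\tau=\infty\}$, so the same holds for that event. Lemma 4 lets us replace $\boldsymbol\ell_t$ by $\mathbf u_t$, and bounded convergence lets us average over histories. ■

The bracket in (9) dominates $(2\eta-1)\mathbf I$, so

$$
\mathbb E\|\mathbf g_i\|^2\le\frac{\eta^2v}{(2\eta-1)\Lambda^2}\|\mathbf e_i^T\mathbf P\|^2.
$$

Thus the rate $N_{i,t}^{-1/2}$ in Theorem 1 is attained asymptotically at every node, for every network and every fixed $T_c$.

Now consider a spiked covariance, $\lambda_2=\dots=\lambda_d>0$, with $\mathbf\Gamma\ne\mathbf 0$. By (9), the node average $\bar{\mathbf g}$ has the same law as the limiting error under exact averaging. We measure the cost of inexact consensus by $D$, and the inverse relative eigengap by $\omega$:

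$$
D=\frac{\mathbb E\max_i\|\mathbf g_i-\bar{\mathbf g}\|^2}{\mathbb E\|\bar{\mathbf g}\|^2},\qquad\omega=\frac{2\eta}{2\eta-1}\cdot\frac{\lambda_2}\Lambda.
$$

Let $\mu_2$ be the second largest eigenvalue of $\mathbf W$. Let $T_{cov}$ be the expected time for the chain $\mathbf W$ to visit all nodes, from the worst starting node.

**Corollary 2.** *In this spiked setting, there are absolute constants $c,C>0$ such that, if $\mathbf W\succeq\mathbf 0$,*

$$
\frac{\mu_2^{2T_c}}{1+\omega T_c(1-\mu_2)}\le D\le\frac{CT_{cov}}{\omega T_c}.\tag{10}
$$

*If also $d=2$, $T_c=1$, and $\mathbf W\succeq\mathbf I/3$, then $D\ge c\min\{1,T_{cov}/\omega\}$.*

In the last case, along a sequence of problems, $D\to0$ if and only if $T_{cov}/\omega\to0$.

*Proof.* Let $\mathbf h\sim\mathcal N(\mathbf 0,N(\mathbf I-\mathbf W)^+)$, where $+$ denotes the pseudoinverse. The variances $\mathbb E(h_i-h_j)^2$ are the commute times of the chain. The theorem of [17] states that, for a finite irreducible reversible chain and a centered Gaussian process with these increments, $T_{cov}$ and $(\mathbb E\max_ih_i)^2$ agree up to absolute constants. Since $\sum_ih_i=0$, we have $\max_ih_i\le|\mathbf h|_\infty\le\max_ih_i-\min_ih_i$. Symmetry and the equivalence of moments of Gaussian norms then give $\mathbb E|\mathbf h|_\infty^2=\Theta(T_{cov})$.

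Let $\mathbf w\in\mathbb R^N$ be a centered Gaussian vector orthogonal to $\mathbf 1$, with independent components along the other eigenvectors of $\mathbf W$. Give the component with eigenvalue $\mu$ the variance $NF(\mu)$, where

$$
F(\mu)=\frac{\mu^{2T_c}}{1+\omega(1-\mu^{T_c})}.
$$

Diagonalizing $\mathbf\Gamma$ in (9) shows that $D=\mathbb E\max_i\sum_k\theta_k(w_i^{(k)})^2$, for independent copies $\mathbf w^{(k)}$ of $\mathbf w$ and weights $\theta_k\ge0$ with sum one. Bounding the maximum below by the node average, and above term by term, gives $F(\mu_2)\le D\le\mathbb E|\mathbf w|_\infty^2$. The upper bound is an equality when $d=2$.

For $0\le\mu<1$ we have $T_c\mu^{T_c}(1-\mu)\le1-\mu^{T_c}\le T_c(1-\mu)$. This gives the lower bound in (10), and also $F(\mu)\le1/(\omega T_c(1-\mu))$. The expectation of a convex function of a centered Gaussian vector is monotone in its covariance, so the upper bound in (10) follows.

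For the last claim, if $\omega(1-\mu_2)\le1$, then $D\ge F(\mu_2)\ge1/18$. Otherwise $F(\mu)\ge1/(18\omega(1-\mu))$ for every eigenvalue $\mu<1$, and the same comparison gives $D\ge\mathbb E|\mathbf h|_\infty^2/(18\omega)$. ■

## IV. Examples

### A. The Windmill

Take $m\ge2$ disjoint four-node cliques and join all their nodes to one hub, so that $N=4m+1$. Use the edge weights $1/\max\{d_i,d_j\}$ of [5], where $d_i$ is the degree, and put the remaining mass on the diagonal. Clique edges have weight $1/4$ and hub edges have weight $1/(N-1)$. All entries of $\mathbf W^k$ are positive for $k\ge2$, so the rescaling in [5] is well defined.

The chain leaves a clique with probability $1/(N-1)$ per step. By Cauchy–Schwarz on that clique, every node $i$ other than the hub satisfies

$$
\|\mathbf e_i^T\mathbf W^k\|^2\ge\frac14\Big(1-\frac1{N-1}\Big)^{2k}.\tag{11}
$$

Hence $T_\star(K)\ge(\frac12-o(1))N\ln N$ for each fixed $K$.

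*The factor $\log N$ is necessary.* The chain reaches the hub after a geometric time of mean $N-1$, and one step later it is within $1/N$ of stationarity in total variation. Its total variation mixing time $T_{tv}$ is therefore $\Theta(N)$. By Corollary 1(b), order-optimality requires $\Omega(T_{tv}\log N)$ rounds per iteration on average.

No network requires more. The standard bound on total variation distance gives $R(k)\le1+4N\cdot4^{-\lfloor k/T_{tv}\rfloor}$, so $T_\star(2)=\mathcal O(T_{tv}\log N)$ always.

*The mixing time in [5] is too small.* Equation (2) of [5] defines $T_{mix}$ by the condition $\|\mathbf e_i^T\mathbf W^k-\mathbf 1^T/N\|\le1/2$ in the Euclidean norm. Every entry of the windmill's $\mathbf W$ is at most $1/4$, so this definition gives $T_{mix}=1$.

Run C-DIEGO on $\mathcal P_0$ until $t=N$, with $\mathcal O(\log(Ns))$ rounds at iteration $s$. With $\eta=1$ and $\rho=0.01$, [5, Theorem 1] asserts error $\mathcal O(1/N)$ with probability $0.99$. However, (11) gives $N_{i,N}\le5N$ for large $N$, so Theorem 1 gives error $\Omega(1/\sqrt N)$ with probability at least $1/64$. This is the rate of a node working alone. The published statement therefore fails for any network-independent constant in its round count. Theorem 2, whose proof does not use it, provides a replacement.

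### B. The Ring

Give each node of a ring self-weight $2/3$ and neighbor weights $1/6$. The eigenvalues are $\frac23+\frac13\cos(2\pi j/N)$, and $R(k)$ is the sum of their $2k$th powers. Thus $T_\star(K)=\Theta(N^2)$ for each fixed $K>1$. In the worst case over distributions, $\Theta(N^2)$ rounds are necessary and sufficient, with no logarithm.

For spiked covariances we can say more. Here $1-\mu_2=\Theta(N^{-2})$ and $T_{cov}=\Theta(N^2)$. Let $1\le\omega\le N^2$. If $T_c\le1/(4\omega(1-\mu_2))$, then (10) gives $D\ge2/5$. Together with the upper bound in (10), this shows that the least $T_c$ with $D\le1/10$ is $\Theta(N^2/\omega)$. On the ring, the number of rounds is proportional to the relative eigengap in this range.

## V. Conclusion

When nodes with a common start average only their Oja corrections, the number of rounds needed for order-optimal error is governed by an $L^2$ mixing time. It need not grow with the length of the stream. Deterministic step sizes, round schedules, and iterate averaging cannot avoid it in the worst case, while a small eigengap can reduce it to one. The lower bound requires nonnegative weights, so accelerated gossip with signed weights remains open. So does the smallest offset $\beta$ for which Theorem 2 holds.

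## Appendix A: Proof of Lemma 1

Let $\phi=\pi/6$ and $\mathbf c(\theta)=(\cos\theta,\sin\theta)^T$. Suppose the current iterates have polar angles $\theta_j\in[-\phi,\phi]$, and drop the time index. The next angle at a node $k$ is $F(\theta_k,A,B)$, the polar angle of $\mathbf w=\mathbf c(\theta_k)+A\mathbf c(\phi)+B\mathbf c(-\phi)$, where

$$
A=\alpha_k\sum_{j:\xi_j=1}P_{kj}\cos(\phi-\theta_j),\qquad B=\alpha_k\sum_{j:\xi_j=-1}P_{kj}\cos(\phi+\theta_j).
$$

All these cosines lie in $[1/2,1]$. Hence $F\in[-\phi,\phi]$, which proves the first claim. On the convex set $A,B\ge0$, $A+B\le\alpha_k$, we have $\|\mathbf w\|\le1+\alpha_k$ and

$$
\partial_\theta F=\frac{\mathbf c(\theta_k)^T\mathbf w}{\|\mathbf w\|^2}\ge\frac1{(1+\alpha_k)^2},\qquad\partial_AF=\frac{\sin(\phi-F)}{\|\mathbf w\|}\ge0,\qquad\partial_BF=-\frac{\sin(\phi+F)}{\|\mathbf w\|}\le0.
$$

Put $b_s=(1+\alpha_{i,s})^{-2}$ for $s\ge1$, and $b_0=0$. As functions of each $\theta_j$, $A$ is nondecreasing and $B$ is nonincreasing. Iteration $s$ therefore preserves the coordinatewise order of two angle configurations. It also retains at least a fraction $b_s$ of their difference at node $i$.

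Now change $\xi_{j,s}$ from $-1$ to $1$. At every node $k$, this raises $A$ and lowers $B$, each by at least $\alpha_kP_{kj}/2$. Since $\sin(\phi-F)+\sin(\phi+F)=\cos F\ge\sqrt3/2$, we can integrate along the segment between the two pairs $(A,B)$. No angle decreases, and $\theta_{i,s}$ increases by at least

$$
\frac{\sqrt3}4\,\frac{\alpha_{i,s}}{1+\alpha_{i,s}}[\mathbf P_s]_{ij}\ge\frac{\sqrt3}8(1-b_s)[\mathbf P_s]_{ij}.
$$

Changing $\xi_0$ from $-1$ to $1$ raises all initial angles by $\pi/6\ge\sqrt3/8$. Define

$$
m_s=(1-b_s)\sum_{k=s}^t\pi_k\prod_{l=s+1}^kb_l.
$$

For each $k$, the sum $\sum_{s=0}^k(1-b_s)\prod_{l=s+1}^kb_l$ telescopes to one, so $\sum_sm_s=1$. Finally, $f=\sum_k\pi_k\sin\theta_{i,k}$, and the sine has slope at least $\sqrt3/2$ on $[-\phi,\phi]$. The two kinds of sign change therefore raise $f$ by at least $\frac3{16}m_s[\mathbf P_s]_{ij}$ and $\frac3{16}m_0$, respectively. These are exactly the increments of $L$. ■

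## Appendix B: Proof of Lemma 2

Our choice of $p$ gives $|\mathbf y|_\infty\le|\mathbf y|_p\le e|\mathbf y|_\infty$. We use the standard smoothness inequality (cf. [15])

$$
|\mathbf y+\mathbf h|_p^2\le|\mathbf y|_p^2+2\langle J(\mathbf y),\mathbf h\rangle+p|\mathbf h|_p^2,\qquad J(\mathbf y)_i=|\mathbf y|_p^{2-p}\|\mathbf y_i\|^{p-2}\mathbf y_i,\tag{12}
$$

with $J(\mathbf 0)=\mathbf 0$. It holds because, by Hölder's inequality, the second derivative of $|\cdot|_p^2$ in direction $\mathbf h$ is at most $2(p-1)|\mathbf h|_p^2$. Hölder's inequality also gives $|\langle J(\mathbf y),\mathbf h\rangle|\le|\mathbf y|_p|\mathbf h|_p$.

A uniform unit vector satisfies $\mathbb P(a_0\le s/\sqrt d)\le s$, and $\mathbb E\exp(d(\mathbf x^T\mathbf v_0)^2/4)\le\sqrt2$ for each fixed $\|\mathbf x\|\le1$. The latter gives $\mathbb E\max_j(\mathbf x_{j,1}^T\mathbf v_0)^2\le4p/d$. Thus, with probability at least $1-\rho/8$,

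$$
a_0\ge\frac{\rho}{16\sqrt d},\qquad S:=\mathbb E\big[\max_j(\mathbf x_{j,1}^T\mathbf v_0)^2\,\big|\,\mathbf v_0\big]\le\frac{64p}{\rho d}\le Cp\rho^{-3}a_0^2.
$$

Fix such a $\mathbf v_0$. We compare the nodes with the unnormalized power iteration $\bar{\mathbf v}_t=\prod_{s\le t}(\mathbf I+\alpha_s\mathbf\Sigma)\mathbf v_0$. Put

$$
\Pi_t=\prod_{s\le t}(1+\alpha_s\lambda_1),\qquad\bar a_t=\mathbf q_1^T\bar{\mathbf v}_t=a_0\Pi_t,\qquad t_0=\min\{t\ge0:\bar a_t\ge\gamma\}.
$$

We have $\bar a_{t_0}\le\max\{a_0,2\gamma\}\le1$. Since $\alpha_s\lambda_1\ge\eta/n_s$, it follows that $(n_{t_0}/\beta)^\eta\le C\Pi_{t_0}\le C/a_0$. This is the first part of (7).

By convexity, $\prod_{s\le t}(1+\alpha_s\lambda)-1\le\Pi_t\lambda/\lambda_1$ for $0\le\lambda\le\lambda_1$. Hence

$$
\|\bar{\mathbf v}_t-\mathbf v_0\|^2\le\Pi_t^2\,\mathbf v_0^T\mathbf\Sigma\mathbf v_0/\lambda_1\le\kappa S\Pi_t^2.
$$

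Let $\boldsymbol\delta_{i,t}=\mathbf v_{i,t}-\bar{\mathbf v}_t$, $U_t=|\boldsymbol\delta_t|_p^2/\bar a_t^2$, and $\chi_t=\max_{i,j}|\mathbf x_{j,t}^T\mathbf v_{i,t-1}|\le1$. If $U_{t-1}\le1/4$, then

$$
\chi_t\le\max_j|\mathbf x_{j,t}^T\mathbf v_0|+\|\bar{\mathbf v}_{t-1}-\mathbf v_0\|+\bar a_{t-1}/2,
$$

and so $\mathbb E_{t-1}\chi_t^2\le CK_0\bar a_{t-1}^2$, where $K_0=\kappa p\rho^{-3}\le M$.

We have $\|\boldsymbol\zeta_{i,t}\|\le\chi_t$ and $|\mathbf v_{i,t-1}^T\boldsymbol\zeta_{i,t}|\le\chi_t^2$. If $\nu$ is the denominator in (1), normalization moves the vector by $|\nu-1|\le|\nu^2-1|\le3\alpha_t\chi_t^2$. Consequently, on $\{U_{t-1}\le1/4\}$, we can write $\boldsymbol\delta_t=(\mathbf I+\alpha_t\mathbf P\otimes\mathbf\Sigma)\boldsymbol\delta_{t-1}+\mathbf h$ with

$$
|\mathbb E_{t-1}\mathbf h|_p\le C\alpha_tK_0\bar a_{t-1}^2,\qquad\mathbb E_{t-1}|\mathbf h|_p^2\le C\alpha_t^2K_0\bar a_{t-1}^2.
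$$

The linear map has norm at most $1+\alpha_t\lambda_1=\bar a_t/\bar a_{t-1}$. So on the same event, (12) gives

$$
\mathbb E_{t-1}U_t\le U_{t-1}+CK_0(\alpha_t\bar a_{t-1}+p\alpha_t^2).
$$

Now $U_0=0$ and $\sum_{t\le t_0}\alpha_t\bar a_{t-1}=(\bar a_{t_0}-a_0)/\lambda_1\le2\kappa\gamma$. Stop $U_t$ when it first exceeds $1/4$. Markov's inequality and (6) give

$$
\mathbb P\Big(\max_{t\le t_0}U_t>\tfrac14\Big)\le CK_0\Big(\kappa\gamma+p\sum_t\alpha_t^2\Big)\le Cc_0\rho\le\rho/8.
$$

Outside this event, $a_{i,t_0}\ge\bar a_{t_0}/2\ge\gamma/2$ for all $i$. ■

## Appendix C: Proof of Lemma 3

By (7), $\Psi_{t_0}\le4e^2/\gamma^2\le30/\gamma^2\le M$. Fix $t>t_0$, work on $\{\tau\ge t\}$, and assume inductively that all $a_{i,t-1}>0$. We drop the index $t-1$ from $a_i,\mathbf u_i,\mathbf y_i,\mathbf v_i,\Psi$, and the index $t$ from $\alpha,\boldsymbol\zeta_i,\mathbf z$.

Put $s_i=\|\mathbf y_i\|$, so that $1/a_i=\sqrt{1+s_i^2}\le\sqrt{1+M}$. By (6), $\alpha\|\boldsymbol\zeta_i\|\le a_i/2$, and hence $a_{i,t}>0$. Normalization does not affect $\mathbf y_i$, so

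$$
\mathbf h_i:=\mathbf y_{i,t}-\mathbf y_i=\frac{\alpha\mathbf f_i}{a_i+\alpha\mathbf q_1^T\boldsymbol\zeta_i},\qquad\mathbf f_i=\mathbf Q^T\boldsymbol\zeta_i-(\mathbf q_1^T\boldsymbol\zeta_i)\mathbf y_i.
$$

Since $a_j>0$, we have $\|\mathbf v_j-\mathbf q_1\|\le\sqrt2\|\mathbf u_j\|$, and therefore

$$
\|\mathbf Q^T\boldsymbol\zeta_i-(\mathbf P\mathbf z)_i\|\le\sqrt2|\mathbf u|_\infty.\tag{13}
$$

Thus $\|\mathbf h_i\|\le2\alpha\sqrt{1+\Psi}\,(|\mathbf P\mathbf z|_\infty+3\sqrt\Psi)$. Using $\sigma\le1$ and $\Psi\le M$, we obtain

$$
\mathbb E_{t-1}|\mathbf h|_p^2\le C\alpha^2(\sigma^2+M\Psi).\tag{14}
$$

Also $\|\mathbf h_i-\alpha\mathbf f_i/a_i\|\le\alpha\sqrt{1+M}\|\mathbf h_i\|$. Replacing $\mathbf h_i$ by $\alpha\mathbf f_i/a_i$ in the linear term of (12) therefore costs at most

$$
2\alpha\sqrt{(1+M)\Psi}\,|\mathbf h|_p\le\alpha^2(1+M)\Psi+|\mathbf h|_p^2.\tag{15}
$$

It remains to bound the drift. From $\mathbb E_{t-1}\mathbf f_i=\sum_jP_{ij}a_j(\mathbf\Sigma_\perp\mathbf y_j-\lambda_1\mathbf y_i)$, we get

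$$
\sum_i\frac{s_i^{p-2}}{a_i}\mathbf y_i^T\mathbb E_{t-1}\mathbf f_i\le\lambda_2\sum_{i,j}P_{ij}\frac{s_i^{p-1}}{a_i}\,a_js_j-\lambda_1\sum_{i,j}P_{ij}\frac{s_i^p}{a_i}\,a_j.\tag{16}
$$

For symmetric stochastic $\mathbf P$ and any real numbers $F_i,G_i$,

$$
\sum_iF_iG_i-\sum_{i,j}P_{ij}F_iG_j=\tfrac12\sum_{i,j}P_{ij}(F_i-F_j)(G_i-G_j).
$$

As functions of $s\ge0$, the quantity $a=(1+s^2)^{-1/2}$ decreases, while $s^{p-1}/a$, $as$, and $s^p/a$ increase. So the first double sum in (16) is at most $\sum_is_i^p$, and the second is at least $\sum_is_i^p$. The right side of (16) is therefore at most $-\Lambda|\mathbf y|_p^p$, whatever the network.

Combining this with (12), (14), and (15) gives, on $\{\tau\ge t\}$,

$$
\mathbb E_{t-1}\Psi_t\le\Big(1-\frac{2\eta}{n_t}+CpM\alpha_t^2\Big)\Psi_{t-1}+Cp\alpha_t^2\sigma^2.\tag{17}
$$

By (6), the bracket lies in $[0,1]$ and the additive terms sum to at most one. Hence $\mathbb E\Psi_{t\wedge\tau}\le31/\gamma^2$, and $\mathbb P(\tau<\infty)\le31/(\gamma^2M)=\rho/4$.

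The sequence $\psi_t$ obeys the same recursive bound (17). By (6), the product of the brackets over iterations $s+1,\dots,t$ is at most $C(n_s/n_t)^{2\eta}$. Unrolling the recursion and using $2\eta>1$ gives (8). ■

## Appendix D: Proof of Lemma 4

Keep the conventions of Appendix C and work on $\{\tau\ge t\}$. The reciprocal of the denominator in (1) is $1-\alpha\mathbf v_i^T\boldsymbol\zeta_i+\mathcal O(\alpha^2)$. Hence

$$
\mathbf u_{i,t}=\mathbf u_i+\alpha(\mathbf P\mathbf z)_i+\alpha\mathbf b_{i,t}+\boldsymbol\epsilon_{i,t},\qquad\mathbf b_{i,t}=\mathbf Q^T\boldsymbol\zeta_i-(\mathbf P\mathbf z)_i-(\mathbf v_i^T\boldsymbol\zeta_i)\mathbf u_i.
$$

By (13), $|\mathbf b_t|_\infty\le3|\mathbf u|_\infty$ and $|\boldsymbol\epsilon_t|_\infty\le C\alpha^2(|\mathbf u|_\infty+|\mathbf P\mathbf z|_\infty)$. Since $a_ia_j\ge1-|\mathbf u|_\infty^2$, we also have $|\mathbf v_i^T\mathbf\Sigma\mathbf v_j-\lambda_1|\le2|\mathbf u|_\infty^2$. Therefore

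$$
\mathbb E_{t-1}\mathbf b_t=(\mathbf P\otimes\mathbf\Sigma_\perp-\lambda_1\mathbf I)\mathbf u+\mathbf r_t,\qquad|\mathbf r_t|_\infty\le2|\mathbf u|_\infty^2.
$$

On $\{\tau=\infty\}$, it follows that

$$
\mathbf u_t-\boldsymbol\ell_t=\mathbf\Phi_{t_0,t}\mathbf u_{t_0}+\sum_{s=t_0+1}^t1_{\tau\ge s}\,\mathbf\Phi_{s,t}\big[\alpha_s(\mathbf b_s-\mathbb E_{s-1}\mathbf b_s)+\alpha_s\mathbf r_s+\boldsymbol\epsilon_s\big].
$$

We bound the expected norm of the right side over the whole probability space. Apply (12) successively to the martingale terms and the triangle inequality to the others. Since $|\mathbf u_{s-1}|_\infty^2\le\Psi_{s-1}$ on $\{\tau\ge s\}$, the result is at most

$$
\frac C{n_t^{\eta}}\Big[n_{t_0}^\eta+\Big(p\sum_sn_s^{2\eta}\alpha_s^2\psi_{s-1}\Big)^{1/2}+\sum_sn_s^\eta\big(\alpha_s\psi_{s-1}+\alpha_s^2\sqrt{\psi_{s-1}}+\alpha_s^2\sigma\big)\Big].\tag{18}
$$

Insert (8). Its first term contributes at most $C\kappa Mn_{t_0}^\eta$ to the bracket, by (6) and the bound $\sum_{s>t_0}n_s^{-\eta-1}\le Cn_{t_0}^{-\eta}$. Because $\sigma\le1\le\kappa$, the terms containing $\sigma$ contribute at most

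$$
Cp\kappa^3\sigma\Big[\Big(\sum_{s\le t}n_s^{2\eta-3}\Big)^{1/2}+\sum_{s\le t}n_s^{\eta-2}\Big]\le\frac{Cp\kappa^3\sigma}{\sqrt\beta}\,n_t^{\eta-1/2}\le C\kappa\sigma\,n_t^{\eta-1/2}.\tag{19}
$$

Here we used $n_s\ge\beta$, $\eta>1/2$, and (6). This proves the stated bound. With all parameters fixed, the left side of (19) is $\mathcal O(t^{\max\{\eta-1,0\}}\log t)$. Thus (18) is $\mathcal O(t^{-\min\{\eta,1\}}\log t)=o(t^{-1/2})$. ■
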